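# ARBITRARILY SLOW DECAY OF THE RESIDUAL IN AN OUTER APPROXIMATION METHOD FOR EQUILIBRIUM, FIXED POINT AND VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid extragradient process of Peng and Yao converges strongly, and the smallest of its first $n$ residuals is $O(n^{-1/2})$. We show that the residual of the current iterate obeys no rate. For every admissible choice of parameters, constant ones included, and every positive null sequence $\{\delta_n\}$, there is one problem in $\mathbf R^4$ whose residuals are not $O(\delta_n)$. It consists of a nonexpansive mapping and the gradient of a smooth convex function. Without the extragradient step, a constant resolvent parameter gives a polynomial rate. This rate is unstable. For the unrelaxed process, any difference between two resolvent parameters of index at least two, however small, keeps the worst-case residual within a factor of two of the trivial bound at all later iterations.

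**Key words:** *generalized equilibrium problem, hybrid method, extragradient method, nonexpansive mapping, asymptotic regularity, lower bound*

**Mathematics Subject Classification:** *47J25, 47H09, 49J40, 65K15*

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. We are given a monotone bifunction $F:C\times C\to\mathbf R$, an $\alpha$-inverse-strongly monotone mapping $B:H\to H$, a monotone and $k$-Lipschitz-continuous mapping $A:C\to H$, and a nonexpansive mapping $S:C\to C$. Denote by $\Omega$ the set of all $p\in C$ such that

$$Sp=p,\qquad \langle Ap,y-p\rangle\ge0,\qquad F(p,y)+\langle Bp,y-p\rangle\ge 0\qquad \forall y\in C.\tag{1.1}$$

We always assume that $\Omega\neq\emptyset$.

The hybrid, or outer approximation, method goes back to Haugazeau [7]. It was developed by Solodov and Svaiter [15], Bauschke and Combettes [2], and Nakajo and Takahashi [11]. Nadezhkina and Takahashi [10] combined it with the extragradient step of Korpelevich [9], and Tada and Takahashi [16] combined it with the resolvent of a bifunction. Peng and Yao [13] treated the full problem (1.1) by the process

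$$\begin{cases}
x_1=x\in H,\\
u_n\in C,\quad F(u_n,y)+\langle Bx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
y_n=P_C(u_n-\lambda_nAu_n),\qquad w_n=P_C(u_n-\lambda_nAy_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)Sw_n,\\
C_n=\{z\in H:\|z_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in H:\langle x_n-z,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x.
\end{cases}\tag{1.2}$$

We take $B$ to be defined on $H$ because $x_n$ may leave $C$. Their theorem states that $x_n\to P_\Omega x$ whenever

$$\{\lambda_n\}\subset[a,b]\subset(0,1/k),\qquad \{\alpha_n\}\subset[0,c]\subset[0,1),\qquad 0<\inf r_n\le\sup r_n<2\alpha.\tag{1.3}$$

We ask whether this theorem can be made quantitative. Without an error bound one does not expect a rate for the distance to the solution, so we consider the residual. Put

$$\rho_n=\|x_n-Sw_n\|,\qquad D=\operatorname{dist}(x,\Omega).$$

The proof in [13] yields

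$$\rho_n\le 2D,\qquad \sum_{n=1}^\infty\rho_n^2\le\frac{4D^2}{(1-c)^2}.\tag{1.4}$$

Thus $\min_{j\le n}\rho_j=O(n^{-1/2})$.

For the underlying iterations without the hybrid projection, residual bounds hold at the last iterate as well. See Cominetti, Soto and Vaisman [5] for the Mann iteration, and Gorbunov, Loizou and Gidel [6] and Cai, Oikonomou and Zheng [4] for the extragradient method. For Haugazeau's method, the closest work known to us is that of Pang [12]. He obtained rates under a linear metric inequality and gave an example of slow convergence without it. Those results concern the distance to the solution and the objective value, and they do not exclude a rate for the residual.

In this paper we prove that (1.2) has no such rate.

- For all parameters satisfying (1.3), $\rho_n$ can tend to zero arbitrarily slowly along a subsequence, on a single problem in $\mathbf R^4$ (Theorem 3.1). The example has $F=0$ and $B=0$, so it also applies to the method of [10].
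- If $\alpha_n\equiv0$ and $r_m\ne r_n$ for some $2\le m<n$, then the supremum of $\rho_{n+1}/D$ is at least $1$, even over problems with $A=B=0$ (Theorem 3.2). This does not depend on the size of $r_m-r_n$, and it applies to the method of [16].

As a complement, we prove a polynomial bound when $A=0$ and $\{r_n\}$ is constant (Theorem 3.3). Hence the extragradient step and a varying resolvent parameter can each destroy a rate that would otherwise hold.

The examples share one mechanism. A shallow cut that is almost parallel to $Q_n$ moves the iterate sideways by much more than its depth. Over that distance, a slight failure of nonexpansiveness allows a later cut to be almost opposite to $Q_n$. The iterate then jumps by a distance that does not depend on how small the residual had become.

## 2 Preliminaries

As in [13], the bifunction satisfies the following conditions:

(A1) $F(u,u)=0$ for all $u\in C$;

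(A2) $F(u,y)+F(y,u)\le0$ for all $u,y\in C$;

(A3) $F$ is upper semicontinuous along segments in its first variable;

(A4) $F$ is convex and lower semicontinuous in its second variable.

Then $u_n=T_{r_n}(x_n-r_nBx_n)$, where the resolvent $T_r$ of $F$ is firmly nonexpansive [13, Lemma 2.2].

Besides the convergence theorem, we use the following facts from its proof in [13]. We have $\Omega\subset C_n\cap Q_n$, $x_n=P_{Q_n}x$, and $\|w_n-p\|\le\|x_n-p\|$ for $p\in\Omega$. Moreover,

$$\|x_n-x\|\le D,\qquad \|x_{n+1}-x_n\|^2\le\|x_{n+1}-x\|^2-\|x_n-x\|^2.\tag{2.1}$$

Put $\theta_n=1-\alpha_n$. Since $P_\Omega x\in Q_n$, we have $\|x_n-P_\Omega x\|\le D$. Since $x_{n+1}\in C_n$, we have $\|x_{n+1}-x_n\|\ge\theta_n\rho_n/2$. These facts give (1.4).

We shall prescribe the values $\zeta_j=Sw_j$ first and obtain $S$ afterwards by extension. This technique is standard in performance estimation; see [14].

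**Lemma 2.1** ([8]). *Every nonexpansive mapping from a subset of a Euclidean space into that space extends to a nonexpansive mapping of the whole space.*

Once $x$ and $\{\alpha_j\}$ are fixed, the points $\zeta_1,\dots,\zeta_n$ determine $x_1,\dots,x_{n+1}$. Indeed, with $g=\zeta_n-x_n$,

$$C_n=\{z:\langle g,z-x_n\rangle\ge\theta_n\|g\|^2/2\}.$$

**Lemma 2.2.** *A point $z\in C_n\cap Q_n$ equals $x_{n+1}$ if and only if $z-x=\beta(x_n-x)+\gamma g$ for some $\beta,\gamma\ge0$ with*

$$\beta\langle x_n-x,z-x_n\rangle=0,\qquad \gamma\big(\langle g,z-x_n\rangle-\theta_n\|g\|^2/2\big)=0.$$

*If $g\ne0$, then $x_{n+1}$ lies on the boundary of $C_n$.*

*Proof.* These are the Kuhn–Tucker conditions for two affine constraints. If $\gamma=0$, then $z=P_{Q_n}x=x_n$, which belongs to $C_n$ only when $g=0$. □

**Lemma 2.3.** *Let $x_n\ne x$ and $v=(x_n-x)/\|x_n-x\|$. Let $J\perp v$ and $0<G\le\|J\|$. Then $\zeta_n$ can be chosen so that*

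$$x_{n+1}=x_n+J,\qquad \|\zeta_n-(x_n-Gv)\|\le G^2/\|J\|,\qquad \|g\|\ge G,$$

*and, for every $p\in H$,*

$$\|x_n-p\|^2-\|\zeta_n-p\|^2=\Big(\theta_n\frac{\langle J,p-x_n\rangle}{\|J\|^2}-1\Big)\|g\|^2-2G\langle v,p-x_n\rangle.\tag{2.2}$$

*Proof.* By the intermediate value theorem there is $\varepsilon\in(0,G/\|J\|]$ with $2\varepsilon=\theta_n(G^2/\|J\|^2+\varepsilon^2)$. Put $g=-Gv+\varepsilon J$. Then

$$G^2\le\|g\|^2\le2G^2,\qquad \langle g,J\rangle=\varepsilon\|J\|^2=\theta_n\|g\|^2/2.$$

In particular $\varepsilon\|J\|\le G^2/\|J\|$. The point $x_n+J$ lies on the boundaries of both $C_n$ and $Q_n$, and

$$x_n+J-x=(\|x_n-x\|+G/\varepsilon)v+g/\varepsilon.$$

By Lemma 2.2 it equals $x_{n+1}$. Finally, the left side of (2.2) is $2\langle g,p-x_n\rangle-\|g\|^2$, which equals the right side. □

Write $E^A_\lambda z=z-\lambda A(z-\lambda Az)$ for the unconstrained extragradient step.

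**Lemma 2.4.** *Let $A$ be the $k$-Lipschitz-continuous gradient of a convex function on $H$, let $0<\lambda<1/k$, and let $w=E^A_\lambda z$. If $Aw=0$, then $w=z$.*

*Proof.* By the Baillon–Haddad theorem [1], $A$ is $(1/k)$-inverse-strongly monotone. Put $y=z-\lambda Az$. Applying this property to the pairs $(y,w)$ and $(z,y)$ and adding, we get

$$\lambda k\|Az-Ay\|^2\ge\|Ay\|^2+\|Az-Ay\|^2.$$

Hence $Ay=0$, and so $w=z$. □

It was observed in [6] that the extragradient operator need not inherit inverse-strong monotonicity from $A$. We need an explicit expansion that persists when the two step sizes differ.

**Lemma 2.5.** *Let $0<\kappa\le1/128$ and $M\ge2$. There are $T>0$ and a convex function $\varphi$ on $\mathbf R^2$ whose gradient is $8\kappa$-Lipschitz-continuous, has norm at most $2$, vanishes near $(0,-T)$, and satisfies*

$$\|E_1^{\nabla\varphi}(2,0)-E_\mu^{\nabla\varphi}(0,0)\|^2\ge4+\kappa^3/4\qquad\forall\mu\in(0,M].\tag{2.3}$$

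*Proof.* Let $\psi(z)=\min\{\max\{z,0\},1\}$ and $\Psi(z)=\int_0^z\psi$. Put

$$\varphi_0(\sigma,\tau)=\tau+\kappa\Psi(\sigma+\tau-1)+\kappa\Psi(-1-\tau-\kappa\sigma/4),\qquad \varphi=\kappa^{-1}\Psi\big(1+\kappa(\varphi_0+M)\big).$$

Both functions are convex. The gradient of $\varphi_0$ has norm at most $2$ and is $4\kappa$-Lipschitz-continuous. Since $\nabla\varphi=\psi(1+\kappa(\varphi_0+M))\nabla\varphi_0$, the two bounds on $\nabla\varphi$ follow. The number $T$ exists because $\varphi_0(0,\tau)\to-\infty$ as $\tau\to-\infty$.

Since $\varphi_0\ge\tau$, we have $\nabla\varphi=\nabla\varphi_0$ wherever $\tau\ge-M$. The intermediate points of the two steps in (2.3) are $(2-\kappa,-1-\kappa)$ and $(0,-\mu)$. With $\beta=\kappa/2+\kappa^2/4$ and $m=\mu\psi(\mu-1)$, we obtain

$$E_1^{\nabla\varphi}(2,0)-E_\mu^{\nabla\varphi}(0,0)=\Big(2+\frac{\kappa^2}4(\beta-m),\ \mu-1+\kappa(\beta-m)\Big).$$

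The square of the first coordinate is at least $4+\kappa^2(\beta-m)$. This proves (2.3) if $m\le\kappa/4$.

If $m>\kappa/4$, then $\mu>1$ and $\mu-1\ge m/2$, so the second coordinate is at least $m/4$. The squared norm is then at least

$$4+m\Big(\frac m{16}-\kappa^2\Big)\ge4+\frac\kappa4\Big(\frac\kappa{64}-\kappa^2\Big)\ge4+\frac{\kappa^3}4.\qquad\square$$

## 3 Slow Convergence Theorems

We first prove the two lower bounds, then the complementary upper bound, and finally derive consequences for the methods of [10] and [16]. Coordinates in $\mathbf R^4$ refer to an orthonormal basis $e_1,\dots,e_4$.

**Theorem 3.1.** *Let $k>0$ and let the parameters satisfy (1.3). Consider the problems with $H=C=\mathbf R^4$, $F=0$, $B=0$ and $D>0$ in which $A$ is the $k$-Lipschitz-continuous gradient of a convex function.*

*(i) There is $s_0>0$ such that, for every sufficiently large $n$, one of these problems has $\rho_n\ge s_0D$.*

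*(ii) For every sequence of positive numbers $\delta_n\to0$, one of these problems has*

$$\limsup_{n\to\infty}\rho_n/\delta_n=\infty.$$

*Proof.* Fix $x$. A *configuration of length* $l\ge0$ consists of

- a point $p\ne x$;
- the gradient $A$ of a convex function, which has Lipschitz constant less than $k$ and vanishes near $p$;
- points $\zeta_1,\dots,\zeta_l$ for which the iterates $x_j$ are defined and the points $w_j=E^A_{\lambda_j}x_j$ satisfy, for $i,j\le l$,

$$\|\zeta_j-p\|<\|w_j-p\|,\tag{3.1}$$

$$\|\zeta_i-\zeta_j\|<\|w_i-w_j\|\quad\text{whenever }\zeta_i\ne\zeta_j.\tag{3.2}$$

By Lemma 2.1 there is a nonexpansive $S$ with $Sp=p$ and $Sw_j=\zeta_j$. So every configuration describes the first $l$ steps of (1.2) on a problem with $p\in\Omega$.

**Claim.** *Given a configuration and $\eta>0$, there is $s>0$ with the following property. For every sufficiently large $n$, the list $\zeta_1,\dots,\zeta_l$ extends to a configuration of length $n+1$, with data $p'$ and $A'$, such that*

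$$\|p'-p\|<\eta,\qquad \sup_z\|A'z-Az\|<\eta,\qquad \|x_{n+1}-\zeta_{n+1}\|\ge s.$$

The essential point is that $s$ does not depend on $n$. To prove the claim, choose coordinates with $p=0$ and $x=-Re_1$, $R>0$.

*Step 1. We continue the orbit until it lies on the segment from $x$ to $0$.*

Choose $\delta\in(0,R)$ so that $A$ vanishes on the ball of radius $2\delta$ about $0$ and $3\delta<\|w_j\|-\|\zeta_j\|$ for $j\le l$. Let $U$ be the closed ball of radius $\delta$ about $0$. Let $P_+$ be the projection onto $\{z:\langle z,e_1\rangle\ge0\}$, and put $\Pi=(1-\varepsilon)I+\varepsilon P_U$.

For small $\varepsilon>0$, the assignments

$$\Pi w_j\mapsto\zeta_j\quad(j\le l),\qquad z\mapsto P_+z\quad(z\in U)$$

define a nonexpansive mapping. Extend it to $S_1$ by Lemma 2.1 and put $S=S_1\Pi$.

Equality in $\|\Pi z-\Pi z'\|\le\|z-z'\|$ forces $z-P_Uz=z'-P_Uz'$. Since $U$ is a ball, it follows that

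$$\|Sz-Sz'\|<\|z-z'\|\quad\text{if $z\ne z'$ and the two points are not both in }U.\tag{3.3}$$

Hence the solution set for $(A,S)$ is $\{z\in U:\langle z,e_1\rangle\ge0\}$. Run (1.2) on this problem and put $\zeta_j=Sw_j$ for all $j$. This extends the given list, and $x_j\to0$ by the theorem of Peng and Yao.

We show by induction that $x_j\ne0$ and that (3.1) holds for every $j$. Suppose $x_j\ne0$. Then $\langle x_j,e_1\rangle<0$, because $\|x_j-x\|\le R$. If $w_j\notin U$, then (3.1) follows from (3.3). If $w_j\in U$, then $w_j=x_j$ by Lemma 2.4, and $\|P_+x_j\|<\|x_j\|$. In both cases $\|\zeta_j\|<\|w_j\|\le\|x_j\|$. So $0$ is an interior point of $C_j$, and Lemma 2.2 gives $x_{j+1}\neq0$.

Write $x_j=-h_je_1+q_j$ with $h_j>0$ and $q_j\perp e_1$. Suppose $x_j\in U$. Then $\zeta_j-x_j=h_je_1$, and Lemma 2.2 gives

$$h_{j+1}=(1-\theta_j/2)h_j,\qquad q_{j+1}=\beta_jq_j,$$

where either $\beta_j=0$ or

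$$\theta_jh_j(R-h_j)/2=(1-\beta_j)\|q_j\|^2.\tag{3.4}$$

Since $0\in Q_j$, we have $\|q_j\|^2\le h_j(R-h_j)$. Thus $0\le\beta_j\le1-\theta_j/2$ in both cases.

Consequently, once the orbit enters $U$ it stays there, $h_j$ decreases strictly to $0$, and $\|q_j\|=O(h_j)$. The last fact makes (3.4) impossible for large $j$. So there is $N>l$ with

$$x_j=w_j=-h_je_1\in U,\qquad\zeta_j=0\qquad(j\ge N).\tag{3.5}$$

Condition (3.2) holds for all $i,j$. It follows from (3.3) unless $w_i,w_j\in U$. In that case $w_i=x_i$ and $w_j=x_j$ have different negative first coordinates, so $P_+$ strictly decreases their distance.

*Step 2. We modify $A$ and prescribe three steps.*

Take $\kappa\le1/128$ so small that the Lipschitz constant of $A$ plus $8\kappa/a$ is less than $k$. Let $\varphi$ and $T$ be given by Lemma 2.5 with $M=2b/a$. Define $L>0$ by $L^2\kappa^3=20$, and put $K=T^2L^2$.

Choose $\omega>0$ with $2\omega<\min\{\delta,\eta\}$ and

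$$5\omega<\|w_i\|-\|\zeta_i\|\qquad(i<N).\tag{3.6}$$

Put

$$s=\frac{(1-c)\,\omega}{2(3K+4L^2+4)}.$$

These constants do not depend on $n$. Now let $n\ge N+2$ and $t=h_{n-1}$, so that $t\to0$ as $n\to\infty$. All $O$-terms below are uniform in $n$ and in the other indices. Define

$$A'=A+\nabla\varphi_n,\qquad \varphi_n(z)=\frac{(Lt)^2}{\lambda_n}\,\varphi\Big(\frac{\langle z,e_2\rangle}{Lt},\frac{\langle z,e_4\rangle}{Lt}\Big),\qquad p'=(Kt,\,0,\,\omega,\,-TLt).$$

Then $A'$ is the gradient of a convex function, its Lipschitz constant is less than $k$, and $\sup\|A'-A\|=O(t)$. For large $n$ we have $\|p'\|<2\omega$, and $A'$ vanishes near $p'$.

Keep $\zeta_1,\dots,\zeta_{n-2}$, so that $x_{n-1}=-te_1$. Put $\zeta_{n-1}=(2Lt^2/R)e_2$. With $g=te_1+(2Lt^2/R)e_2$, the projection of $x$ onto $C_{n-1}$ is

$$x+\Big(\frac{\theta_{n-1}}2+\frac{t(R-t)}{\|g\|^2}\Big)g=-\Big(1-\frac{\theta_{n-1}}2\Big)te_1+2Lte_2+O(t^2).\tag{3.7}$$

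For large $n$ this point belongs to $Q_{n-1}=\{z:\langle z,e_1\rangle\ge-t\}$, so it is $x_n$. Both $x_n$ and $v=(x_n-x)/\|x_n-x\|=e_1+O(t)$ lie in the span of $e_1,e_2$.

Choose $\zeta_n$ by Lemma 2.3 with $G=t$ and $J=s(e_3+e_4)$. Then

$$\zeta_n=-(2-\theta_{n-1}/2)te_1+2Lte_2+O(t^2),\qquad x_{n+1}=x_n+s(e_3+e_4).\tag{3.8}$$

Finally, put $\zeta_{n+1}=se_3$. The fourth coordinate shows that $\|x_{n+1}-\zeta_{n+1}\|\ge s$.

*Step 3. We verify (3.1) and (3.2) for $p'$ and $w_j'=E^{A'}_{\lambda_j}x_j$ when $n$ is large.*

For $j\le n-1$ we have $w_j'=w_j+O(t)$. For $N\le j\le n+1$, the mapping $A$ vanishes at both points used in the extragradient step. Hence $w_j'-x_j$ is $O(t)$ and lies in $V=\operatorname{span}\{e_2,e_4\}$. In the coordinates of $V$,

$$P_Vw_j'=Lt\,E^{\nabla\varphi}_{\lambda_j/\lambda_n}(0,0)\quad(N\le j<n),\qquad P_Vw_n'=Lt\,E^{\nabla\varphi}_1(2,0)+O(t^2).\tag{3.9}$$

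*Conditions involving an index $i<N$.* The finitely many strict inequalities (3.2) with $i,j<N$ survive an $O(t)$ perturbation. If $\zeta_i\ne0$, the numbers $\|w_i-w_j\|-\|\zeta_i\|$, $j\ge N$, are positive and converge to $\|w_i\|-\|\zeta_i\|>0$. Their infimum is therefore positive, and (3.2) survives for $N\le j\le n-2$. The point $p'$ and the points $w_j',\zeta_j$ with $j\ge n-1$ have norm less than $2\omega$. So (3.6) gives (3.1) for $i$, and (3.2) for $i$ and these $j$.

*Condition (3.2) for $N\le i<j\le n+1$.*

- If $j\le n-2$, then $\zeta_i=\zeta_j$.
- If $j=n-1$, then $\|\zeta_i-\zeta_j\|=O(t^2)$, while $\|w_i'-w_j'\|\ge h_i-t\ge(1-c)t/2$.
- If $j=n$, then (3.8), (3.9) and (2.3) give
$$\|\zeta_i-\zeta_n\|^2\le(4L^2+4)t^2+O(t^3),\qquad \|w_i'-w_n'\|^2\ge(4L^2+5)t^2-O(t^3).$$
- If $j=n+1$, then $\|\zeta_i-\zeta_j\|=s+O(t)$, while $\|w_i'-w_j'\|\ge\sqrt2\,s-O(t)$.

*Condition (3.1) for $j\ge N$.* If $j\le n-1$, then $h_j\ge t$, and therefore

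$$\|w_j'-p'\|^2\ge(K+1)^2t^2+\omega^2,\qquad \|\zeta_j-p'\|^2=(K^2+K)t^2+\omega^2+O(t^4).$$

Let $j=n$. Since $w_n'-x_n\in V$,

$$\|x_n-p'\|^2-\|w_n'-p'\|^2\le\|P_V(x_n-p')\|^2=(K+4L^2)t^2+O(t^3).$$

On the other hand, the choice of $s$ and (3.7) give

$$\theta_n\frac{\langle J,p'-x_n\rangle}{\|J\|^2}\ge3K+4L^2+4-O(t),\qquad\langle v,p'-x_n\rangle\le(K+1)t+O(t^2).$$

By (2.2),

$$\|x_n-p'\|^2-\|\zeta_n-p'\|^2\ge(K+4L^2+1)t^2-O(t^3),$$

and (3.1) follows.

If $j=n+1$, then $\|w_j'-p'\|^2-\|\zeta_j-p'\|^2\to s^2>0$. The claim is proved.

*Step 4. Conclusion.*

Start from the configuration of length $0$ with $A=0$ and $\|p-x\|=1$. One application of the claim with $\eta=1$ gives, for all large $n$, a problem with $D\le2$ and $\rho_{n+1}\ge s$. Here $D>0$ by (1.4). This proves (i).

For (ii), apply the claim repeatedly, with $\eta=2^{-\nu-1}$ at stage $\nu=1,2,\dots$. After the claim has supplied $s_\nu$, choose $n_\nu$ so large that $\nu\delta_{n_\nu+1}\le s_\nu$. This produces one infinite list $\{\zeta_j\}$, with iterates $\{x_j\}$.

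The points $p^{(\nu)}$ converge to a point $p$. The mappings $A^{(\nu)}$ converge uniformly to the $k$-Lipschitz-continuous gradient $A$ of a convex function, and $Ap=0$. For fixed $i,j$, passing to the limit in (3.1) and (3.2) gives

$$\|\zeta_j-p\|\le\|w_j-p\|,\qquad\|\zeta_i-\zeta_j\|\le\|w_i-w_j\|,\qquad\text{where } w_j=E^A_{\lambda_j}x_j.$$

Lemma 2.1 provides a nonexpansive $S$ with $Sp=p$ and $Sw_j=\zeta_j$ for all $j$. On the problem $(A,S)$, the process (1.2) generates $\{x_j\}$, and $\rho_{n_\nu+1}\ge\nu\delta_{n_\nu+1}$ for every $\nu$. □

Since $\|x_{n+1}-x_n\|\ge(1-c)\rho_n/2$, Theorem 3.1 also holds for the step lengths.

We next remove the extragradient step. A varying resolvent parameter then gives a lower bound with an absolute constant.

**Theorem 3.2.** *Let $\alpha_j=0$ and $r_j>0$ for all $j$. Suppose that $2\le m<n$ and $r_m\ne r_n$. For every $\varepsilon>0$ there is a problem with $H=C=\mathbf R^4$, $A=B=0$ and $D>0$ such that*

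$$\rho_{n+1}\ge(1-\varepsilon)D.$$

*The bifunction can be taken of the form $F(u,y)=\langle Z(u-p),y-u\rangle$ with $Z$ linear and skew.*

*Proof.* Fix $\chi\in(0,1/5)$. We choose three large numbers $Y$, $R$ and $\omega$, in this order. Put

$$\ell_j=\frac12+\frac1j,\qquad Y_j=Y+\sum_{i=j}^{n-1}\ell_i\quad(m<j\le n),\qquad \nu=\frac{2}{(r_n-r_m)Y}.$$

The numbers $\ell_j$ with $j>m$ are strictly decreasing and lie in $(1/2,1)$.

*Step 1. An orbit in the plane spanned by $e_1,e_2$.*

Let $x=-Re_1$, and put

$$x_j=-R\Big(\frac{m-j}{m-1}\Big)^2e_1\quad(j\le m),\qquad \zeta_j=2x_{j+1}-x_j\quad(j<m).$$

These $\zeta_j$ generate the stated $x_j$, and $x_m=0$. Continue with

$$\zeta_m=(2,-2Y_{m+1}/R),\qquad \zeta_j=x_j+(-\ell_j,\ell_j)\quad(m<j<n).$$

Provisionally put $\zeta_n=x_n-v$, where $v=(x_n-x)/\|x_n-x\|$.

Let $R\to\infty$ with $Y$ fixed. The projection of $x$ onto $C_m$ is

$$x+\Big(\frac12+\frac{2R}{\|\zeta_m\|^2}\Big)\zeta_m=(1,-Y_{m+1})+O(1/R).$$

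It lies in $Q_m$, so it is $x_{m+1}$.

For $m<j<n$, argue by induction. The direction of $x_j-x$ tends to $e_1$, so $g=(-\ell_j,\ell_j)$ has negative inner product with $x_j-x$. Let $g^\perp$ be the component of $g$ orthogonal to $x_j-x$. Lemma 2.2 gives

$$x_{j+1}-x_j=\frac{\|g\|^2}{2\|g^\perp\|^2}\,g^\perp\to(0,\ell_j).$$

The limiting positions are therefore as follows.

| index | $x_j$ | $\zeta_j$ |
|---|---|---|
| $j=m$ | $(0,0)$ | $(2,0)$ |
| $m<j<n$ | $(1,-Y_j)$ | $(1-\ell_j,\,-Y_j+\ell_j)$ |
| $j=n$ | $(1,-Y)$ | $(0,-Y)$ |

*Step 2. Strict inequalities.*

Put $\bar u_j=x_j-r_j\nu e_2$ and $p_0=(1+\chi,1-Y)$. We claim that, for large $Y$ and then large $R$,

$$\|\zeta_i-\zeta_j\|<\|\bar u_i-\bar u_j\|\qquad(i<j\le n),\tag{3.10}$$

$$\|x_j-p_0\|^2-\|\zeta_j-p_0\|^2>\chi\qquad(j<n),\tag{3.11}$$

$$r_j^2\nu^2<\chi\quad(j\le n),\qquad\langle v,p_0-x_n\rangle<2\chi.\tag{3.12}$$

The inequalities (3.12) hold because $\nu=O(1/Y)$ and the inner product tends to $\chi$ as $R\to\infty$. For indices at least $m$, it suffices to verify (3.10) and (3.11) at the limiting positions.

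Let $m<i<j\le n$ and $X=Y_i-Y_j\ge\ell_i$. If $j<n$, then $\zeta_j-\zeta_i=(\sigma,X-\sigma)$ with $\sigma=\ell_i-\ell_j\in(0,X)$. If $j=n$, then $\zeta_j-\zeta_i=(\ell_i-1,X-\ell_i)$, with $|\ell_i-1|<\ell_i$. In both cases the norm is less than $X$, by a margin independent of $Y$. Since $\|\bar u_j-\bar u_i\|=X+O(1/Y)$, (3.10) follows.

For $i=m<j<n$,

$$\|\bar u_j-\bar u_m\|^2-\|\zeta_j-\zeta_m\|^2=2\ell_jY+O(1)>0.$$

The pair $(m,n)$ is the only one that needs $r_m\ne r_n$:

$$\|\bar u_n-\bar u_m\|^2-\|\zeta_n-\zeta_m\|^2=1+(Y+2/Y)^2-(4+Y^2)>1.$$

The left side of (3.11) equals $4\chi$ for $j=m$. For $m<j<n$ it equals

$$2\ell_j(Y_j-Y-\ell_j+1-\chi)>1-\chi>\chi.$$

Now fix $Y$ and consider $i<m$. The step lengths $\Delta_i=\|x_{i+1}-x_i\|$, $i<m$, decrease strictly. If $i<j<m$ and $X=\|x_j-x_i\|\ge\Delta_i$, then

$$\|\zeta_j-\zeta_i\|=|X-2(\Delta_i-\Delta_j)|<X\le\|\bar u_j-\bar u_i\|.$$

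The point $p_0$ and all points with index $j\ge m$ stay bounded as $R\to\infty$. If $i<m-1$, then $\|x_i\|^2-\|\zeta_i\|^2$ is a positive multiple of $R^2$. This gives (3.11) for $i$, and (3.10) for $i$ and every $j\ge m$.

If $i=m-1$, then $\zeta_i=-x_i=\Delta_ie_1$ with $\Delta_i\to\infty$. For $j\ge m$,

$$\|\bar u_j-\bar u_i\|^2-\|\zeta_j-\zeta_i\|^2=2\Delta_i\langle e_1,x_j+\zeta_j\rangle+O(1)\to\infty,$$

because the inner product has limit at least $1$. The left side of (3.11) for this index is $4\Delta_i(1+\chi)$. This proves (3.10)–(3.12), and we fix $R$.

*Step 3. The bifunction and the jump.*

Put

$$p=p_0+\omega e_3,\qquad Zz=\frac\nu\omega\big(\langle z,e_2\rangle e_3-\langle z,e_3\rangle e_2\big),\qquad F(u,y)=\langle Z(u-p),y-u\rangle.$$

Then (A1)–(A4) hold and $F(p,\cdot)=0$. The point $w_j=u_j$ is determined by $u_j+r_jZ(u_j-p)=x_j$. As $\omega\to\infty$, we have $Z\to0$ and $Z(x_j-p)\to\nu e_2$ for $j\le n$. Since $Z$ is skew,

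$$u_j\to\bar u_j,\qquad \|x_j-p\|^2-\|u_j-p\|^2=\|x_j-u_j\|^2\to r_j^2\nu^2<\chi\qquad(j\le n).\tag{3.13}$$

Let $s=1/(2+12\chi)$. Replace $\zeta_n$ by the point given by Lemma 2.3 for $G=1$ and $J=s\omega(e_3+e_4)$. This moves $\zeta_n$ by $O(1/\omega)$. Hence (3.10) holds with $u_j$ in place of $\bar u_j$ when $\omega$ is large.

By (2.2) and (3.12),

$$\|x_n-p\|^2-\|\zeta_n-p\|^2\ge6\chi-4\chi>\chi.$$

The left side of (3.11) is unchanged when $p_0$ is replaced by $p$. So (3.13) gives $\|\zeta_j-p\|<\|u_j-p\|$ for all $j\le n$.

Finally, put $\zeta_{n+1}=s\omega(e_3-(1-\chi)e_4)$. We have $x_{n+1}=x_n+J$ and $u_{n+1}=x_{n+1}+O(1)$. After division by $\omega$, the points $u_j,\zeta_j$ with $j\le n$ tend to $0$, the point $p$ tends to $e_3$, and $u_{n+1}$ tends to $s(e_3+e_4)$. The point $s(e_3-(1-\chi)e_4)$ is strictly closer than $s(e_3+e_4)$ to both $0$ and $e_3$.

Thus, for large $\omega$, the assignments $p\mapsto p$ and $u_j\mapsto\zeta_j$ $(j\le n+1)$ are nonexpansive. Extend them to $S$ by Lemma 2.1. Then $p\in\Omega$, and

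$$\frac{\rho_{n+1}}D\ge\frac{\|x_{n+1}-\zeta_{n+1}\|}{\|x-p\|}\longrightarrow\frac{2-\chi}{2+12\chi}\qquad(\omega\to\infty).$$

Since $\chi$ can be arbitrarily small, the theorem follows. □

The next result shows that a rate does exist when both causes are absent. The averaging in its proof is the idea behind the transportation formula of Burachik, Sagastizábal and Svaiter [3]. Only the existence of a rate matters here, and we do not claim that the exponent is optimal.

**Theorem 3.3.** *Let $H$ be any real Hilbert space. Assume (1.3), $A=0$ and $r_n\equiv r$. Then*

$$\rho_n\le12\,(1-c)^{-1/3}D\,n^{-1/6}\qquad\text{for all }n.$$

*Proof.* The mapping $W=ST_r(I-rB)$ is nonexpansive, and $Sw_j=Wx_j$. By translation and scaling, assume that $x=0$ and $D=1$. Put $d_j=(Wx_j-x_j)/2$. Nonexpansiveness gives

$$\langle d_i-d_j,x_i-x_j\rangle+\|d_i-d_j\|^2\le0.\tag{3.14}$$

By Lemma 2.2, $x_{j+1}=\beta x_j+\gamma d_j$ for some $\beta,\gamma\ge0$ with

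$$\|x_{j+1}\|^2=\beta\|x_j\|^2+\gamma\big(\langle d_j,x_j\rangle+\theta_j\|d_j\|^2\big).$$

Fix $n$. By induction there are $\mu_j\ge0$, $j<n$, such that

$$x_n=\sum_j\mu_jd_j,\qquad \|x_n\|^2\le\sum_j\mu_j\big(\langle d_j,x_j\rangle+\|d_j\|^2\big).\tag{3.15}$$

Put $\varepsilon=1/((1-c)\sqrt n)$. By (1.4) we may assume that $\varepsilon<1$. Then $n\ge2$. If $x_n=0$, then $d_1=0$ and all residuals vanish. So we may also assume that $\Lambda=\sum_j\mu_j>0$.

Let $\bar x=\Lambda^{-1}\sum_j\mu_jx_j$. Averaging (3.14) over both indices with the weights $\mu_j/\Lambda$, and using (3.15), we get

$$\langle x_n,\bar x\rangle\ge(1-1/\Lambda)\|x_n\|^2.$$

Since $\|\bar x\|\le\|x_n\|\le1$ by (2.1), it follows that $\|\bar x-x_n\|^2\le2/\Lambda$. Hence $h=\bar x-x_n+2x_n/\Lambda$ satisfies

$$\|h\|\le\sqrt{2/\Lambda}+2/\Lambda.$$

Averaging (3.14) over $j$ alone gives, for $i\le n$,

$$\|d_i\|^2+\Lambda^{-1}\langle x_n,x_n-x_i\rangle\le\langle d_i,h+x_n-x_i\rangle.\tag{3.16}$$

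If $\Lambda\ge\varepsilon^{-2/3}$, take $i=n$ to obtain $\|d_n\|\le\|h\|\le4\varepsilon^{1/3}$.

Otherwise $\Lambda\|h\|\le4\varepsilon^{-1/3}$. By (1.4) there is $i\le n$ with $\|d_i\|\le\varepsilon$. Put $X=\|x_n-x_i\|$. Since $\|x_i\|\le\|x_n\|$, we have $\langle x_n,x_n-x_i\rangle\ge X^2/2$. So (3.16) gives $X^2\le2\Lambda\varepsilon(\|h\|+X)$, and

$$X\le2\Lambda\varepsilon+\sqrt{2\Lambda\varepsilon\|h\|}\le5\varepsilon^{1/3}.$$

By (3.14), $\|d_n\|\le\|d_i\|+X\le6\varepsilon^{1/3}$. In both cases $\rho_n=2\|d_n\|\le12\varepsilon^{1/3}$. □

The first corollary concerns the scheme of [13, Corollary 3.2], which reduces to that of Tada and Takahashi [16] when $B=0$.

**Corollary 3.4.** *Assume (1.3), $\alpha_n\equiv0$ and $r_1=r_2$. Let $\mathcal W_n$ be the supremum of $\rho_n/D$ over all problems with $A=0$ and $D>0$. Then $\mathcal W_n\to0$ if and only if $\{r_n\}$ is constant. More precisely, $\mathcal W_n\le12n^{-1/6}$ for a constant sequence, whereas $r_m\ne r_{m+1}$ implies*

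$$1\le\mathcal W_n\le2\qquad\text{for every }n\ge m+2.$$

*Proof.* The upper bounds are Theorem 3.3 and (1.4). If $r_m\ne r_{m+1}$, then $m\ge2$. For each $n\ge m+1$ there is $m'\in\{m,m+1\}$ with $m'<n$ and $r_{m'}\ne r_n$. Theorem 3.2 gives $\mathcal W_{n+1}\ge1$. □

In particular, conditions such as $\sum|r_{n+1}-r_n|<\infty$, and even eventual constancy of $\{r_n\}$, do not restore a uniform rate. We do not decide the case in which $r_1$ alone differs from the other terms.

The second corollary compares the method of Nadezhkina and Takahashi [10] with the same method without its extragradient correction.

**Corollary 3.5.** *Let $0<\lambda<1/k$, let $\{\alpha_n\}\subset[0,c]$ with $c<1$, and let $\delta_n\to0$ be positive. There are $x\in\mathbf R^4$, a nonexpansive mapping $S$ of $\mathbf R^4$, and the $k$-Lipschitz-continuous gradient $A$ of a convex function, vanishing at a fixed point of $S$, with the following property. Put*

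$$\mathcal R(z)=\|z-Sz\|+\|Az\|.$$

*The hybrid process with $w_n=x_n-\lambda A(x_n-\lambda Ax_n)$ satisfies $\limsup_n\mathcal R(x_n)/\delta_n=\infty$. On the same data, the hybrid process with $w_n=x_n-\lambda Ax_n$ satisfies $\mathcal R(x_n)=O(n^{-1/12})$.*

*Proof.* Take the data of Theorem 3.1(ii) with $\lambda_n\equiv\lambda$. For the first process,

$$\rho_n\le\|x_n-Sx_n\|+\|x_n-w_n\|\le\|x_n-Sx_n\|+2\lambda\|Ax_n\|,$$

which gives the first assertion.

The second process is that of Theorem 3.3 with $F=0$, $r=\lambda$, and the $(1/k)$-inverse-strongly monotone mapping $A$ in the role of $B$. So its residuals satisfy $\rho_n=O(n^{-1/6})$. With $p=P_\Omega x$,

$$\lambda^2\|Ax_n\|^2\le\|x_n-p\|^2-\|w_n-p\|^2\le\|x_n-p\|^2-\|Sw_n-p\|^2\le2D\rho_n.$$

Since $\|x_n-Sx_n\|\le\rho_n+\lambda\|Ax_n\|$, the second assertion follows. □
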